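# On the number of local minimizers of relaxed or-constrained optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discretizing an optimal control problem with a pointwise or-constraint on $H^1$-controls gives a disjunctive program with exponentially many branches. We determine how strongly this program has to be relaxed so that it has the correct local minimizers. Let $h$ be the mesh size and $t$ the parameter of the Scholtes-type relaxation. First, for an open set of data, the number of local minimizers grows exponentially in $1/h$ if $t=0$, and faster than every power of $1/h$ if $t=o(h^2)$. Second, for an open and dense set of data, the control problem has finitely many local minimizers. For $Ch\le t\le 1/C$, these correspond one-to-one to the local minimizers of the relaxed program. Third, the order $h$ of this threshold is optimal.

**MSC:** 49K40, 49M25, 90C30, 90C33

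## 1 Introduction

We study the or-constrained optimal control problem

$$
\begin{aligned}
J(w):=\tfrac12\|w'\|^2+\tfrac12\langle Aw,w\rangle-\langle b,w\rangle&\to\min\\
w_1(s)\le0\ \lor\ w_2(s)&\le0\qquad s\in I
\end{aligned}\tag{P}
$$

for $w\in H^1(I;\mathbb R^2)$. Here $I:=[0,T]$, the norm and the inner product are those of $L^2$, and $b$ is continuous. We assume that $A=\alpha\,\mathrm{id}+K$, where $\alpha>0$ and $K$ is self-adjoint and positive semidefinite on $L^2$, bounded from $L^2$ to $C(I)$, and bounded from $C(I)$ to $W^{2,\infty}$. This covers the or-constrained control of the heat equation considered by Mehlitz [9, Section 6.2.3], see Example 2.2.

Let $V_h$ be the space of continuous, piecewise affine functions on the grid $s_i=ih$, $h=T/N$. The direct Scholtes-type relaxation of the discretized problem, see [9, Section 5] and [13], reads

$$
\begin{aligned}
J(w)&\to\min_{w\in V_h}\\
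\max\{w_1(s_i),0\}\max\{w_2(s_i),0\}&\le t\qquad i=0,\dots,N.
\end{aligned}\tag{P$(h,t)$}
$$

For $t=0$, this program consists of $2^{N+1}$ convex branches. In the experiments of [9], the direct relaxation reached the best objective values much more often than a smooth reformulation of the unrelaxed program. The theory in that paper suggests the opposite ranking: KKT points of the reformulation are strongly stationary, while the relaxation guarantees only weak stationarity. We show that the relaxation has an advantage which these stationarity notions do not detect.

- For every positive $b$, the program P$(h,0)$ has exponentially many local minimizers. Their number remains superpolynomial in $1/h$ as long as $t=o(h^2)$ (Theorem 3.1).
- If $h^2/t\to0$, limits of KKT points satisfy the Weierstrass–Erdmann corner condition (Theorem 4.3).
- For an open and dense set of data $b$, problem (P) has a finite number $M$ of local minimizers. Whenever $t$ and $h/t$ are small, P$(h,t)$ has **exactly $M$** local minimizers, one near each of them, and no other point satisfies the second-order necessary conditions (Theorem 7.1). This is our main result.
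- The last conclusion can fail for $t=\theta h$ with a fixed small $\theta>0$ (Theorem 7.3).

In fixed dimension, Scholtes-type relaxations have been studied extensively, see [5, 13] and, for the correspondence of nondegenerate stationary points, [8, 15]. These results let $t\downarrow0$ for one fixed program, so they reproduce the local minimizers created by the mesh. For complementarity constraints on $H^1$-controls, Clason, Deng, Mehlitz, and Prüfert [4] prove convergence of global minimizers of a penalty method and ask for a theory based on KKT points.

The closest work known to us is that of Stewart and Anitescu [17] on discontinuous differential equations, see also [10, 11]. They show that discrete sensitivities of a smoothed problem converge if the step size is small compared with the smoothing length. Our smoothing length is $\sqrt t$, so their rule corresponds to $h^2/t\to0$. Theorem 7.3 shows that this rule does not exclude artificial local minimizers. We are not aware of an earlier mesh-independent count of local minimizers for a relaxed disjunctive control problem.

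Several of our tools have classical models. The artificial minimizers arise from lattice pinning, cf. [6]. Lemma 2.1 is the argument of Kohn and Sternberg [7]. Passing second-order conditions to a singular limit is familiar from Ginzburg–Landau theory [14], and optimizing over switching times is standard in bang-bang control [2].

Section 2 collects notation and preliminaries. Section 3 treats small relaxation parameters. Sections 4 and 5 describe the limits of the first- and second-order conditions. In Section 6, we show that degenerate limits do not occur for a dense set of data. The main theorem and its sharpness are proved in Section 7, and Section 8 contains concluding remarks.

## 2 Notation and preliminaries

### 2.1 Basic notation

Function spaces refer to $\mathbb R^2$-valued functions on $I$. Local minimality for (P) is meant in $H^1$. The letters $C$ and $\gamma$ denote large and small positive constants that are independent of $h$ and $t$ and may change from line to line.

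Given $w$, we write $x:=w_1-w_2$ and $p:=Aw-b$. For $w\in V_h$, we set

$$
w^i:=w(s_i),\qquad x^i:=x(s_i),\qquad d^i:=\frac{w^{i+1}-w^i}{h},\qquad p^i:=\frac1h\int_Ip\,\psi_i,
$$

where $\psi_i$ is the hat function at $s_i$. We also put $d^{-1}:=d^N:=0$.

### 2.2 Preliminaries from nonlinear programming

Let $0<t\le1$ and $g(x):=\sqrt{x^2+4t}$. The constraints of P$(h,t)$ are equivalent to $\varphi(w^i)\le0$, where

$$\varphi(a):=a_1+a_2-g(a_1-a_2),\qquad\nabla\varphi=(1-g',1+g').$$

The smoothed Fischer–Burmeister function and the offset Kanzow–Schwartz function of [9] describe the same set and give the same optimality conditions.

The hyperbola $\{\varphi=0\}$ has the unit normal $n=\nabla\varphi/|\nabla\varphi|\ge0$, the unit tangent $m=(n_2,-n_1)$, and the curvature $\kappa=4g''/|\nabla\varphi|^3$. These are functions of $x$, and we write $n^i,m^i,\kappa_i$ for their values at $x^i$. From $g''=4t/g^3$ we obtain

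$$
\tfrac12g''\le\kappa\le2g''\le t^{-1/2},\qquad|\kappa^{(j)}|\le Ct^{-j/2}\kappa\quad(j=1,2),\tag{2.1}
$$

for derivatives with respect to either $x$ or arc length. In particular, $\kappa$ changes by a bounded factor over distances of order $\sqrt t$.

LICQ holds at all feasible points of P$(h,t)$. The KKT conditions are

$$
d^i-d^{i-1}=hp^i+\lambda_in^i,\qquad\lambda_i\ge0,\qquad\lambda_i\varphi(w^i)=0.\tag{2.2}
$$

A node is *active* if $\varphi(w^i)=0$ and *strongly active* if $\lambda_i>0$. A variation $\xi\in V_h$ is *tangential* at $i$ if $n^i\cdot\xi^i=0$. On variations that are tangential at the strongly active nodes, the Hessian of the Lagrangian is

$$Q_h(\xi)=\|\xi'\|^2+\langle A\xi,\xi\rangle-\sum_i\lambda_i\kappa_i|\xi^i|^2.$$

A KKT point is a *second-order point* if $Q_h\ge0$ on the variations tangential at all active nodes. Every local minimizer is a second-order point. The strong second-order sufficient condition (SSOSC) requires $Q_h>0$ on the nonzero variations tangential at all strongly active nodes. It implies that $w$ is a strict local minimizer and an isolated KKT point [12].

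### 2.3 Perturbations

A *perturbation of size $\varepsilon$* is a $C^2$-function $\Psi\colon L^2\to\mathbb R$ with $\Psi(0)=0$ and $\|\nabla^2\Psi\|\le\varepsilon$ such that

$$\nabla\Psi(w)\in C(I),\qquad\|\nabla\Psi(w)\|_\infty\le\varepsilon(1+\|w\|_\infty)\qquad\text{for }w\in C(I).$$

A change of $b$ is an example. **In every sequence of programs P$(h_k,t_k)$ below, we allow the objective $J_k=J+\Psi_k$, where the sizes of the $\Psi_k$ tend to zero.** For such a program, $p$ in (2.2) includes $\nabla\Psi_k(w)$. On sets bounded in $C(I)$, this changes $p$ by $o(1)$ uniformly and $Q_h(\xi)$ by $o(1)\|\xi\|^2$. The functionals $J_k$ are uniformly coercive for large $k$. We usually omit the index $k$ from $h$, $t$, and nodal quantities.

**Lemma 2.1.** *Let $\bar w$ be the unique minimizer of (P) in a closed ball $U$ around $\bar w$, taken in the $H^1$-norm or in the supremum norm. Let $h_k\to0$ and $0\le t_k\to0$. If $w_k\in U$ is feasible to P$(h_k,t_k)$ and $\limsup J_k(w_k)\le J(\bar w)$, then $w_k\to\bar w$ in $H^1$. In particular, the minimizers of P$(h_k,t_k)$ over $U$ converge to $\bar w$ and are eventually local minimizers.*

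*Proof.* The sequence is bounded in $H^1$. Each weak accumulation point is feasible, belongs to $U$, and has value at most $J(\bar w)$, so it equals $\bar w$. Convergence of the values gives $\|w_k'\|\to\|\bar w'\|$, hence strong convergence. For the last assertion, compare with the nodal interpolants of $\bar w$, which are feasible and converge in $H^1$. ∎

**Example 2.2.** In [9], the control-to-state map $S$ is that of the heat equation on a square $\Omega$, with Neumann boundary conditions, zero initial value, and source $w_1f_1+w_2f_2$. The functions $f_1,f_2\in L^2(\Omega)$ are linearly independent. After scaling and a change of sign, the problem is (P), where $K$ is a multiple of $S^*S$ and $b$ is a multiple of $S^*y_{\rm d}$.

Let $\varrho_j\ge0$ be the Neumann eigenvalues and $c_j\in\mathbb R^2$ the Fourier coefficients of $(f_1,f_2)$. Then $S^*Sw=\sum_jc_jq_j$, where

$$y_j'+\varrho_jy_j=c_j\cdot w,\qquad-q_j'+\varrho_jq_j=y_j,\qquad y_j(0)=q_j(T)=0.$$

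Hence $|q_j|\le T^{3/2}|c_j|\|w\|$ and $|q_j''|=|\varrho_j^2q_j-c_j\cdot w|\le2|c_j|\|w\|_\infty$. Since $\sum_j|c_j|^2<\infty$, our assumptions on $K$ hold.

The same equations show that $S^*$ is bounded from $L^2(I\times\Omega)$ to $\{b\in H^1\mid b(T)=0\}$. It is also onto: choose $\chi_1,\chi_2\in C_c^\infty(\Omega)$ biorthogonal to $f_1,f_2$ and take $y_{\rm d}=-(\partial_s+\Delta)(b_1\chi_1+b_2\chi_2)$. By the open mapping theorem, Theorem 7.1 below applies to an open and dense set of desired states $y_{\rm d}\in L^2(I\times\Omega)$.

## 3 Small relaxation parameters

We first show that, for small $t$, the mesh can hold switches of the control in place.

**Theorem 3.1.** *Let $b_1,b_2>0$ on $I$. There is $\gamma_0>0$ with the following property. If $L\in\mathbb N$, $\ell:=Lh\le\gamma_0$, and $0\le t\le\gamma_0h^2\ell^2$, then P$(h,t)$ has at least $(L+1)^{T/(4\ell)}$ local minimizers.*

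*Proof.* Split the nodes into consecutive runs of between $L$ and $2L$ nodes, labelled alternately $1$ and $2$. The lengths of the first $\lfloor T/(2\ell)\rfloor-1$ runs can be chosen freely. For small $\ell$, this gives at least $(L+1)^{T/(4\ell)}$ patterns.

Fix a pattern. Let $\varepsilon\le1$ be a small constant, put $\eta:=\varepsilon h\ell$, and assume $t\le\varepsilon\eta^2$. Let $w$ minimize $J$ on $V_h$ subject to

$$w_1^i\ge\eta,\qquad w_2^i\le t/w_1^i$$

at nodes labelled $1$, and to the symmetric constraints at nodes labelled $2$. It suffices to show that the lower bounds are inactive. Then $w$ is a local minimizer of P$(h,t)$, and the pattern can be read off from its larger component at each node.

At a node labelled $1$, the KKT conditions give $\lambda_i,\rho_i\ge0$ with

$$
d_1^i-d_1^{i-1}=hp_1^i+\lambda_it/(w_1^i)^2-\rho_i,\qquad d_2^i-d_2^{i-1}=hp_2^i+\lambda_i.\tag{3.1}
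$$

Comparison with the function having nodal values $(\eta,0)$ and $(0,\eta)$ yields $J(w)\le C\ell^2$. Within distance $2\ell$ of every point, each component of $w$ takes a value at most $\eta$. Thus $\langle b,w\rangle\le C(\ell^2+\ell\|w'\|)$, and $\|w\|_{H^1}\le C\ell$ follows. For small $\ell$ we therefore have $-C\le p^i_j\le-\gamma$. By (3.1), a component is strictly concave at nodes where it is negative. It has no negative minimum, so $w\ge0$.

Consider one run, and let $\delta_i\ge h$ be the distance from $s_i$ to the nearest node outside it. Let $G$ be the Green's function of $w\mapsto(d^{i-1}-d^i)_i$ on this run, with zero values at the adjacent nodes. Then

$$0\le G(i,l)\le\delta_i,\qquad\gamma\ell\delta_i\le\sum_lhG(i,l)\le C\ell\delta_i.$$

On a run labelled $j$, we have $d_j^i-d_j^{i-1}\ge-Ch$ wherever $w_j^i>\eta$. The maximum principle gives $w_j^i\le\eta+C\ell\delta_i$.

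Now sum the second equation of (3.1) over a run labelled $1$. Since $w_2\ge0$, and $w_2\le Ch\ell$ at the adjacent nodes, we get $\sum_i\lambda_i\le C\ell$. The first equation then gives

$$w_1^i\ge\sum_lG(i,l)(\gamma h-\varepsilon\lambda_l)\ge(\gamma-C\varepsilon)\ell\delta_i>\eta$$

for small $\varepsilon$. Runs labelled $2$ are symmetric. It remains to choose $\gamma_0\le\varepsilon^3$ small enough. ∎

For $L=1$, we obtain $2^{N/4}$ local minimizers whenever $h\le\gamma_0$ and $t\le\gamma_0h^4$. If $t=o(h^2)$, we can keep $\ell$ near an arbitrarily small constant, so the number grows faster than every power of $1/h$. For $t=0$, none of these points has a biactive node, and all are strongly stationary.

## 4 Limits of KKT points

For a feasible point $w$ of (P), define the contact sets

$$Z_1:=\{w_1=0\le w_2\},\qquad Z_2:=\{w_2=0\le w_1\}.$$

We extend $w'$ by zero outside $I$ and call its jump points *corners*.

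**Definition 4.1.** A feasible point $w$ with $w'$ of bounded variation is an *extremal* if the following conditions hold.

- **(E1)** $w''=p+\mu$ on $I$, with measures $\mu_j\ge0$ supported in $Z_j$.
- **(E2)** For all $s\in I$, we have $|w'(s-)|=|w'(s+)|=:c(s)$ and $c(s)^2=2\int_0^sp\cdot w'$.
- **(E3)** At each corner $\tau$, we have $w(\tau)=0$, and the unit vectors $e_\pm:=w'(\tau\pm)/c(\tau)$ both lie in the quadrant $\{a_1\ge0\ge a_2\}$ or both lie in its negative.

By (E2), corners are interior points with $c(\tau)>0$. The continuity of $|w'|$ is the Weierstrass–Erdmann condition.

**Lemma 4.2.** *KKT points of P$(h,t)$, $0<t\le1$, satisfy*

$$\|w\|_{W^{1,\infty}}+\sum_i\lambda_i+\sum_i|d^i-d^{i-1}|\le C.$$

*If $h^2\le t$, then at every active node*

$$|n^i\cdot d^{i-1}|+|n^i\cdot d^i|+\lambda_i\le Ch(1+\kappa_i).\tag{4.1}$$

*Both bounds are uniform under small perturbations.*

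*Proof.* Test (2.2) with $w$. Since $n^i\cdot w^i\ge0$ at active nodes, coercivity bounds $\|w\|_{H^1}$, and hence $\|p\|_\infty$. Testing with $(1,1)$ bounds $\sum_i\lambda_i$, because $n_1+n_2\ge1$. The first claim now follows from (2.2).

At an active node, expand $\varphi(w^{i\pm1})\le0$ around $w^i$. By (2.1), both $n^i\cdot d^i$ and $-n^i\cdot d^{i-1}$ are at most $Ch\kappa_i$. Their sum is $\lambda_i+hn^i\cdot p^i\ge-Ch$. This proves (4.1). ∎

**Theorem 4.3.** *Let $w_k$ be KKT points of P$(h_k,t_k)$, where $t_k\to0$ and $h_k^2/t_k\to0$. Then a subsequence converges in $H^1$ to an extremal $w$, and $|w_k'|\to c$ uniformly along it. Each corner $\tau$ has a neighborhood on which, for large $k$, the derivative $x_k'$ has constant sign and $|x_k'|\ge c(\tau)/2$.*

*Proof.* By Lemma 4.2 and Helly's theorem, we may assume that $w_k\to w$ in $H^1$ and that the measures with masses $\lambda_in^i$ at $s_i$ converge weakly to some $\mu\ge0$. Near a point outside $Z_1$, either there are eventually no active nodes, or $n^i\to(0,1)$ uniformly. The same holds with the components exchanged. This gives (E1).

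Multiplying (2.2) by $d^i+d^{i-1}$ yields

$$|d^i|^2-|d^{i-1}|^2=hp^i\cdot(d^i+d^{i-1})+\lambda_in^i\cdot(d^i+d^{i-1}).$$

By Lemma 4.2, the absolute values of the last terms add up to $O(h/\sqrt t)$. Summation proves (E2) and the uniform convergence of $|w_k'|$.

Let $\tau$ be a corner. Suppose $w(\tau)\ne0$, say $w_1(\tau)>0=w_2(\tau)$. Then $w_2'$ jumps upward at a local maximum of $w_2$, which is impossible. Thus $w(\tau)=0$.

Consider the window $|s-\tau|\le\delta$. It contains active nodes for large $k$. At each of them, (4.1) and (2.2) show that $d^{i-1}$ and $d^i$ both equal $\pm c(s_i)m^i+o(1)$ with the same sign. Along a run of inactive nodes in the window, $d^i$ changes by at most $C\delta$. Since $m_1-m_2\ge1$, the sign is the same throughout the window if $\delta$ is small. Hence all $d^i$ in the window lie within $C\delta+o(1)$ of one of the two quadrants. This proves (E3) and the last assertion. ∎

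## 5 Second-order analysis

### 5.1 Runs of active nodes

Let $w$ be a KKT point, let $h^2\le t$, and put $\phi_i:=\varphi(w^i)$. Taylor's formula, (2.1), and (2.2) give, at interior nodes,

$$
\phi_{i+1}-2\phi_i+\phi_{i-1}\le h\nabla\varphi(w^i)\cdot(hp^i+\lambda_in^i)-\gamma\kappa_i(x^{i+1}-x^i)^2.\tag{5.1}
$$

**Lemma 5.1.** *Consider a range of nodes on which the right-hand side of (5.1), with $\lambda_i$ replaced by zero, is negative. Then every node strictly between two active nodes of this range is strongly active.*

*Proof.* A negative minimum of $\phi_i$ between two active nodes would have $\lambda_i=0$, contradicting (5.1). So $\phi_i=0$ there, and (5.1) forces $\lambda_i>0$. ∎

On a run of active nodes near the origin, the positive and negative parts of $Q_h$ are both large. The next lemma shows that their leading terms cancel.

**Lemma 5.2.** *Let the nodes $a,\dots,z$ be active, let $\xi^i=\zeta_im^i$ there, and let $\zeta$ be the piecewise affine interpolant of the $\zeta_i$. Then*

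$$
\begin{aligned}
\int_{s_a}^{s_z}|\xi'|^2-\sum_{i=a}^z\lambda_i\kappa_i\zeta_i^2
={}&\int_{s_a}^{s_z}|\zeta'|^2+\sum_{i=a}^zh\kappa_i(n^i\cdot p^i)\zeta_i^2\\
&+\kappa_a(n^a\cdot d^{a-1})\zeta_a^2-\kappa_z(n^z\cdot d^z)\zeta_z^2+R,
\end{aligned}
$$

*where*

$$|R|\le C\frac{h^2}{t}\Big(\int_{s_a}^{s_z}|\zeta'|^2+\max_i\zeta_i^2\sum_{i=a}^{z-1}h\kappa_i^2|d^i|^4\Big).$$

*Proof.* Insert $\lambda_i=n^i\cdot(d^i-d^{i-1}-hp^i)$ and sum by parts. This produces the sum involving $p^i$, the two boundary terms, and $\sum_{i=a}^{z-1}B_i$, where

$$B_i=\tfrac1h|\zeta_{i+1}m^{i+1}-\zeta_im^i|^2+d^i\cdot(\kappa_{i+1}\zeta_{i+1}^2n^{i+1}-\kappa_i\zeta_i^2n^i).$$

Parametrize the hyperbola by arc length as $\Gamma(r)$, so that $\Gamma'=m$ and $\Gamma''=\kappa n$, and write $w^i=\Gamma(r_i)$. Then $B_i$ is the second derivative of $(r,\tilde r)\mapsto\frac1{2h}|\Gamma(\tilde r)-\Gamma(r)|^2$ at $(r_i,r_{i+1})$ in the direction $(\zeta_i,\zeta_{i+1})$.

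Put $\ell:=\tilde r-r$, and let $\bar\kappa$ be the mean of $\kappa$ between $r+u\ell$ and $r+v\ell$. With $\Phi(y):=(1-\cos y)/y^2$, we have

$$
|\Gamma(\tilde r)-\Gamma(r)|^2=\ell^2-\ell^4\rho,\qquad
\rho:=\int_0^1\!\!\int_0^1(u-v)^2\bar\kappa^2\,\Phi\big((u-v)\ell\bar\kappa\big)\,du\,dv.
$$

At $(r_i,r_{i+1})$, we have $|\ell|\le\sqrt2\,h|d^i|\le C\sqrt t$. By (2.1), the derivatives of $\rho$ of order $j\le2$ are bounded there by $C\kappa_i^2t^{-j/2}$. Consequently,

$$\Big|B_i-\frac{(\zeta_{i+1}-\zeta_i)^2}{h}\Big|\le\frac{C\kappa_i^2}{h}\Big(\ell^2(\zeta_{i+1}-\zeta_i)^2+\frac{\ell^4}{t}(\zeta_i^2+\zeta_{i+1}^2)\Big).$$

Summing and using $\kappa_i^2\le1/t$ proves the estimate. ∎

We say that an extremal *rests* if $w=0$ and $p_1,p_2<0$ on some interval of positive length.

**Lemma 5.3.** *In Theorem 4.3, assume that the $w_k$ are second-order points and that $h_k/t_k$ is bounded. Then $w$ does not rest.*

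*Proof.* Suppose that $w$ rests on a compact interval $B\subset(0,T)$. There $\mu=-p\,ds$, so every point of $B$ is a limit of active nodes. Moreover, $\nabla\varphi(w^i)\cdot p^i<0$ on $B$. By Lemma 5.1, after shrinking $B$, all its nodes are active for large $k$. Theorem 4.3 gives $d^i\to0$ uniformly on $B$.

Apply Lemma 5.2 with a fixed smooth cutoff $\zeta$ that is supported inside $B$ and equals $1$ on an interval $B'$. Then $R\to0$. Since $n^i\cdot p^i\le-\gamma$, the inequality $Q_h\ge0$ implies

$$\sum_{s_i\in B'}h\kappa_i\le C.\tag{5.2}$$

The variation of $m^i$ on $B'$ is at most $C\sum h\kappa_i|d^i|$, which tends to zero. Along a subsequence, $m^i$ therefore converges uniformly on $B'$ to a constant unit vector $\bar m$.

Sum (2.2) over $B'$ and multiply by $\bar m$. In the limit, $\bar m\cdot\int_{B'}p=0$, so both components of $\bar m$ are nonzero. This means that $|x^i|\le C\sqrt t$, and hence $\kappa_i\ge\gamma/\sqrt t$, on $B'$. This contradicts (5.2). ∎

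### 5.2 The second variation

**Definition 5.4.** An extremal is *regular* if $Z_1$ and $Z_2$ are finite unions of points and intervals, every zero of $w$ is a corner, and $\operatorname{supp}\mu=Z_1\cup Z_2$.

A regular extremal has finitely many corners, and every isolated point of $Z_j$ is a corner. Let $\mathcal T$ be the space of functions $\xi$ such that

- $\xi$ is of class $H^1$ on each of the intervals into which the corners divide $I$,
- $\xi_j=0$ on $Z_j$ away from the corners, and
- $\xi(\tau\pm)=\zeta_\tau e_\pm$ with a single number $\zeta_\tau$ at each corner $\tau$.

On $\mathcal T$, with the derivative taken piecewise, define

$$Q(\xi):=\|\xi'\|^2+\langle A\xi,\xi\rangle+\sum_\tau\omega_\tau\zeta_\tau^2,\qquad\omega_\tau:=\frac{p(\tau)\cdot(e_+-e_-)}{c(\tau)}.$$

Let KKT points $w_k$ converge to a regular extremal, with $t_k\to0$ and $h_k/t_k$ bounded. Around the corners, fix disjoint windows as in Theorem 4.3. The *layer* of a corner consists of the nodes of its window with $|x^i|\le t^{3/8}$. It shrinks to the corner.

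On a layer, $\kappa_i\ge\gamma t^{-1/8}$. Since $x_k$ is monotone with $|x_k'|\ge\gamma$ on the windows, comparison with integrals of $g''$ and $(g'')^2$ gives

$$
\sum_{\text{layer}}h\kappa_i\le C,\qquad\sum_{\text{layer}}h\kappa_i^2\le Ct^{-1/2},\qquad\sum_{\substack{i\text{ active,}\\\text{not in a layer}}}h\kappa_i^2\le Ct^{1/8}.\tag{5.3}
$$

For the last bound we also used that active nodes outside the windows have $|x^i|\ge\gamma$.

By Lemma 5.1, the active nodes of a layer are consecutive, and so are its strongly active nodes. Let the *block* $\{a,\dots,z\}$ be either of these two sets. By (4.1) and (5.3), the nodes within distance $\delta$ of $\tau$ that are not in the block change $d^i$ by at most $C\delta+o(1)$ in total. Since $w'$ jumps at $\tau$, the block is nonempty, and for $|s_i-\tau|\le\delta$ we have

$$
\begin{aligned}
|d^i-c(\tau)e_-|&\le C\delta+o(1)&&\text{if }i<a,\\
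|d^i-c(\tau)e_+|&\le C\delta+o(1)&&\text{if }i\ge z.
\end{aligned}\tag{5.4}
$$

If $x_k$ decreases near $\tau$, we replace $m$ by $-m$ there. Then $m^a\to e_-$ and $m^z\to e_+$. On the block, $m^{i+1}-m^i=hc(\tau)\kappa_in^i+o(h\kappa_i)$. Hence

$$\sum_{i=a}^zh\kappa_in^i\to\frac{e_+-e_-}{c(\tau)}.$$

Define the *pinning coefficient*

$$\pi_{\tau,k}:=\kappa_a\,n^a\cdot d^{a-1}-\kappa_z\,n^z\cdot d^z.$$

By (4.1), both of its terms are $O(h/t)$.

Let $\xi\in V_h$ be tangential on the blocks. Let $D_k(\xi)$ be $\|\xi'\|^2$ with $|\xi'|^2$ replaced by $|\zeta'|^2$ on the blocks. The interpolant of the numbers $|\xi^i|$ has Dirichlet integral at most $D_k(\xi)$, so

$$\max_i|\xi^i|^2\le C\big(D_k(\xi)+\|\xi\|^2\big).$$

On a block, $|\zeta_i-\zeta_a|^2=o(1)D_k(\xi)$. Outside the layers, $\sum\lambda_i\kappa_i\to0$ by (4.1) and (5.3). The remainder in Lemma 5.2 has relative size $O(h^2t^{-3/2})=o(1)$. Altogether, uniformly in $\xi$,

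$$
Q_h(\xi)=D_k(\xi)+\langle A\xi,\xi\rangle+\sum_\tau(\omega_\tau+\pi_{\tau,k})\zeta_a^2+o(1)\big(D_k(\xi)+\|\xi\|^2\big).\tag{5.5}
$$

The term $\pi_{\tau,k}$ is the source of the threshold $t\asymp h$.

**Proposition 5.5.** *In the situation above, the following assertions hold.*

1. *Form the blocks from the strongly active nodes. If $\liminf_k\pi_{\tau,k}\ge\pi_\tau$ for each corner and $Q+\sum_\tau\pi_\tau\zeta_\tau^2$ is positive on $\mathcal T\setminus\{0\}$, then $w_k$ satisfies SSOSC for large $k$.*
2. *If $h_k/t_k\to0$ and the $w_k$ are second-order points, then $Q\ge0$ on $\mathcal T$.*

*Proof.* 1. Suppose not. Along a subsequence there are $\xi_k$, tangential at the strongly active nodes, with $D_k(\xi_k)+\|\xi_k\|^2=1$ and $Q_h(\xi_k)\le0$. They are uniformly bounded, and bounded in $H^1$ between the blocks. A further subsequence converges in $L^2$, and locally uniformly away from the corners, to a piecewise $H^1$-function $\xi$. We may also assume $\zeta_a\to\zeta_\tau$. The uniform Hölder bound between the blocks gives $\xi(\tau\pm)=\zeta_\tau e_\pm$.

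A point of $Z_j$ that is not a corner belongs to $\operatorname{supp}\mu$. It is therefore a limit of strongly active nodes, at which $n^i$ tends to the $j$-th unit vector. Thus $\xi\in\mathcal T$. By (5.5) and weak lower semicontinuity, $Q(\xi)+\sum_\tau\pi_\tau\zeta_\tau^2\le0$, so $\xi=0$. But then (5.5) gives $Q_h(\xi_k)\to1$, a contradiction.

2. Form the blocks from the active nodes. By density, it suffices to consider piecewise smooth $\xi\in\mathcal T$ that are constant on one-sided neighborhoods of the corners and satisfy $\xi_j=0$ near every point of $Z_j$ other than a corner.

Fix a small $\delta>0$. At distance at least $\delta$ from the corners, we make the interpolant of $\xi$ tangential at all active nodes. Near $Z_2$, we replace $(\xi_1,0)$ by $\xi_1(1,m_2^i/m_1^i)$, using a fixed cutoff, and we proceed symmetrically near $Z_1$. This correction is $O(t)$ in $W^{1,\infty}$. Call the result $\tilde\xi_k$.

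Near a corner, put $v^i:=m^i$ at active nodes and $v^i:=d^i/|d^i|$ at the others. Let $\chi$ be a cutoff that equals $1$ for $|s-\tau|\le\delta$, vanishes for $|s-\tau|\ge2\delta$, and satisfies $|\chi'|\le C/\delta$. Set

$$\xi_k^i:=\chi(s_i)\zeta_\tau v^i+(1-\chi(s_i))\tilde\xi_k^i$$

near each corner, and $\xi_k:=\tilde\xi_k$ elsewhere. This variation is tangential at all active nodes, and $\zeta_i=\zeta_\tau$ on the block.

By (2.2) and (4.1), we have $|v^{i+1}-v^i|\le Ch(1+\kappa_i+\kappa_{i+1})$, where each curvature term is present only if its node is active. The cells outside the block and within distance $2\delta$ of $\tau$ therefore contribute at most

$$C\big(\delta+t^{1/8}+h\kappa_a^2+h\kappa_z^2\big)\le C\delta+o(1)$$

to $\sum|v^{i+1}-v^i|^2/h$. Here we used $h/t\to0$. By (5.4), $|v^i-e_\pm|\le C\delta+o(1)$ on these cells, so the terms containing $\chi'$ contribute $C\delta+o(1)$ as well. Now (5.5) yields

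$$0\le\limsup_kQ_h(\xi_k)\le Q(\xi)+C\delta.$$

Letting $\delta\downarrow0$ completes the proof. ∎

### 5.3 Moving the corners

Let $S_1,S_2\subset I$ be finite unions of points and closed intervals. Let $\sigma=(\sigma_1<\dots<\sigma_\nu)$ list their boundary points in $(0,T)$, possibly with one additional marked point. Moving the entries of $\sigma$ while keeping their order gives sets $S_j(\sigma)$ of the same *type*. There are countably many types. Denote by $W=W(\sigma,b)$ the minimizer of $J$ on the subspace

$$\{w\in H^1\mid w_j=0\text{ on }S_j(\sigma),\ j=1,2\}.$$

We call the components of $I\setminus S_j(\sigma)$ the *free intervals* of $W_j$.

**Lemma 5.6.** *The map $(\sigma,b)\mapsto W\in L^2$ is $C^1$ for $b\in C(I)$. On each free interval, $W_j$ is the restriction of an element of $C^2(I)$ that is a $C^1$-function of $(\sigma,b)$.*

*Proof.* Let $G_\sigma f$ be the minimizer for $K=0$ and $b=f$. On a free interval, it is the sum of a particular solution of $-u''+\alpha u=f_j$ on $I$ and a combination of $e^{\pm\sqrt\alpha s}$. The coefficients are $C^1$ in $(\sigma,f)$. Since this sum vanishes at the moving endpoints, $(\sigma,f)\mapsto G_\sigma f$ is also $C^1$ into $L^2$.

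We have $W=G_\sigma f$, where $f+KG_\sigma f=b$. On $C(I)$, the operator $\mathrm{id}+KG_\sigma$ is a compact perturbation of the identity, and it is injective by strict convexity of $J$. The implicit function theorem finishes the proof. ∎

For a regular extremal $\bar w$, take $S_j=Z_j$. Then $\bar w=W(\bar\sigma,b)$. Each entry of $\bar\sigma$ is a corner or a *junction*, that is, an endpoint of a contact interval at which $\bar w\ne0$.

Let $V(\sigma):=J(W(\sigma,b))$. The derivative $\xi$ of $W$ in a direction $\dot\sigma$ solves $-\xi_j''+(A\xi)_j=0$ on the free intervals. Its boundary values at their moving endpoints are $-W_j'\dot\sigma_l$. Integration by parts gives, for a corner,

$$\partial_\tau V=\Theta_\tau:=\tfrac12\big(|W'(\tau+)|^2-|W'(\tau-)|^2\big).$$

By (E2), this vanishes at $\bar\sigma$. Let $H$ be the Hessian of $V$ at $\bar\sigma$ with respect to the corners only. If there is no corner, we regard $H$ as positive definite.

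**Lemma 5.7.** *The form $Q$ is nonnegative (positive on $\mathcal T\setminus\{0\}$) if and only if $H$ is positive semidefinite (positive definite). At $\bar\sigma$, the derivatives of $\Theta_\tau$ with respect to the junctions vanish.*

*Proof.* At a junction of $Z_j$, we have $\bar w_j'=0$. Moving it gives $\xi=0$, which proves the last claim.

Moving the corners gives $\xi\in\mathcal T$ with $\zeta_\tau=-c(\tau)\dot\tau$, and

$$\dot\Theta_\tau=c(\tau)\big(e_+\cdot\xi'(\tau+)-e_-\cdot\xi'(\tau-)-\omega_\tau\zeta_\tau\big).$$

For every $\hat\xi\in\mathcal T$, integration by parts therefore yields

$$Q(\xi,\hat\xi)=-\sum_\tau\hat\zeta_\tau\dot\Theta_\tau/c(\tau).$$

Hence $Q(\xi)=\dot\tau^\top H\dot\tau$. Moreover, $\mathcal T$ is the $Q$-orthogonal sum of the space of these $\xi$ and the subspace where all $\zeta_\tau$ vanish. On the latter, $Q$ is positive definite. ∎

**Proposition 5.8.** *A regular extremal $\bar w$ with positive definite $H$ is a strict local minimizer of (P), even with respect to the supremum norm.*

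*Proof.* Let $w$ be feasible and uniformly close to $\bar w$. Near each corner, $\bar x$ crosses zero with slope bounded away from zero. Let $\tau'\le\tau$ be the first and last zero of $x$ in a fixed small window around this corner. Both are close to the corner, and $w(\tau)\le0$.

Form $\sigma$ from these points $\tau$ and the unchanged junctions. Put

$$W:=W(\sigma,b),\qquad\Delta:=|\sigma-\bar\sigma|,\qquad E:=\|w-W\|_{H^1}.$$

The $j$-th component of the signed measure $\vartheta:=W''-AW+b$ is supported in $S_j(\sigma)$. Expanding $J$ at $W$ and using that $H$ is positive definite, we find

$$J(w)-J(\bar w)\ge\gamma\Delta^2+\gamma E^2-\int w\cdot d\vartheta.\tag{5.6}$$

The atoms of $\vartheta$ at the corners are close to $c(e_+-e_-)$, which has two positive components by (E1) and (E3). Its atoms at the junctions are $O(\Delta)$. Its density on $S_j(\sigma)$ is $(b-KW)_j$, while $(b-K\bar w)_j\ge0$ on the intervals of $Z_j$. So the negative part of $\vartheta_j$ has mass $O(\Delta)$.

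On $S_j(\sigma)$, feasibility and the sign of $x$ give $w_j\le0$, except possibly on the intervals $[\tau',\tau)$. Let $\delta:=\tau-\tau'$. Since $x$ vanishes at both ends while $W_1-W_2$ has slope bounded away from zero, we have $\delta\le CE^2$. Also, $w_j\le\sqrt\delta E$ on $S_j(\sigma)\cap[\tau',\tau]$. Each such interval therefore contributes at most

$$C\delta^{3/2}E\le C\delta E^2=o(1)E^2$$

to $\int\max\{w_j,0\}\,d|\vartheta_j|$.

Now let $y:=\max\{-w_j,0\}$ on an interval of $S_j(\sigma)$, and fix a small $\varepsilon>0$. The corresponding interval of $Z_j$ lies in $\operatorname{supp}\mu_j$. So, for small $\Delta$, every subinterval of length $\varepsilon^2$ has $\vartheta_j^+$-measure at least $1/C_\varepsilon$. Since $\|y'\|\le E$ on the interval, we get

$$\|y\|_\infty\le\varepsilon E+C_\varepsilon\int y\,d\vartheta_j^+.$$

For small $\Delta$, this implies $\int y\,d\vartheta_j\ge-C\varepsilon\Delta E$. Isolated points of $S_j(\sigma)$ contribute nonnegatively to (5.6). Therefore

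$$J(w)-J(\bar w)\ge\gamma\Delta^2+(\gamma-o(1))E^2-C\varepsilon\Delta E,$$

which is positive unless $w=\bar w$. ∎

## 6 Generic data

We must exclude accumulating switches as well as degenerate extremals. For the first purpose, we use data with a large second derivative.

Testing (E1) with $w$ bounds all extremals in $H^1$ in terms of $\|b\|_\infty$. Hence it also bounds $\|(Kw)''\|_\infty$. Call $b\in W^{2,\infty}$ *steep* if there are $\Lambda>0$ and a finite partition of $I$ with the following property. For every extremal $w$, the function $q:=Kw-b$ satisfies, on each piece and for $j=1,2$,

$$q_j''\in[\Lambda,\tfrac54\Lambda]\ \text{ a.e.}\qquad\text{or}\qquad-q_j''\in[\Lambda,\tfrac54\Lambda]\ \text{ a.e.}$$

Every $b\in H^1$ can be approximated in $H^1$ by steep functions with the same terminal value. Indeed, first smooth $b$. Then add a function whose second derivatives have a large constant modulus and alternate in sign on a very fine uniform partition. Finally, correct the terminal value by a constant. The result remains steep under changes that are small in $C^2$.

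**Lemma 6.1.** *Let $b$ be steep and let $w$ be an extremal that does not rest. Then $w$ has finitely many zeros, and $Z_1,Z_2$ are finite unions of points and intervals.*

*Proof.* Each $q_j$ has finitely many zeros. Suppose that zeros of $w$ accumulate at $\tau$, say from the right. Then $w(\tau)=0$ and $c(\tau)=0$. For small $\rho:=s-\tau>0$, each $q_j$ has constant sign and

$$|q_j'|\le\frac5{2\rho}|q_j|.\tag{6.1}$$

This is clear if $q_j(\tau)$ or $q_j'(\tau)$ is nonzero. Otherwise it follows from $|q_j'|\le\frac54\Lambda\rho$ and $|q_j|\ge\frac12\Lambda\rho^2$.

If $q_j>0$ there, then $w_j''-\alpha w_j\ge q_j$ and the zero initial data give $w_j>0$, a contradiction. So $q_1,q_2<0$ on $(\tau,\tau_1]$, where $\tau_1$ is a nearby zero of $w$. On this interval, $w_j$ is concave wherever it is negative. Hence $w\ge0$ on $[\tau,\tau_1]$.

All terms of

$$F:=\tfrac12c^2+\tfrac\alpha2|w|^2-q_1w_1-q_2w_2$$

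are thus nonnegative. By (E2) and (6.1),

$$F'=2\alpha w\cdot w'-q'\cdot w\le\Big(C+\frac5{2\rho}\Big)F.$$

So $e^{-C\rho}\rho^{-5/2}F$ is nonincreasing. On the other hand, (E2) gives $c=O(\rho)$ and $w=O(\rho^2)$. Hence $F'=O(\rho^2)$ and $F=O(\rho^3)$. It follows that $F=0$, so $w$ rests, which was excluded. Thus $w$ has finitely many zeros.

Next, consider a component of $\{w_j<0\}$ that contains neither $0$ nor $T$. At a minimum point of $w_j$ in it, $q_j\ge-\alpha w_j>0$. Two such points from different components cannot lie in the same component of $\{q_j>0\}$. Otherwise $w_j$ would have a nonnegative maximum between them, near which it is strictly convex.

So $\{w_j<0\}$ has finitely many components, and the same holds for $Z_1\cup Z_2=\{w\ge0\}$. After removing the zeros of $w$, each remaining component lies in exactly one of $Z_1,Z_2$. ∎

We use the following form of the transversality theorem [1, 16]. Let $X$ be a separable Banach space, and let $\Theta$ be a $C^1$-map from an open subset of $\mathbb R^\nu\times X$ to $\mathbb R^{\nu'}$, where $\nu'\ge\nu$. If $D\Theta$ is onto at all zeros, then, for $\beta$ outside a meagre subset of $X$, the partial derivative $\partial_\sigma\Theta$ is onto at all zeros $(\sigma,\beta)$.

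**Proposition 6.2.** *Let $\mathcal G_0$ be the set of $b\in H^1$ for which every extremal either rests or is regular with nonsingular $H$. Every $b\in H^1$ is an $H^1$-limit of elements of $\mathcal G_0$ with the same terminal value.*

*Proof.* Fix a steep approximation $b^0$ as above. Let $b=b^0+\beta$, where $\beta$ is small in $X:=\{\beta\in C^2(I)\mid\beta(T)=0\}$.

Let $w$ be an extremal that does not rest. Let $S_j$ be the union of the corners and the intervals of positive length in $Z_j$. Then $\mu_j$ is concentrated on $S_j$ and has density $-q_j\ne0$ a.e. on these intervals. Thus $w=W(\sigma,b)$ and $\operatorname{supp}\mu=S_1\cup S_2$. The following equations hold:

- $\Theta_\tau=0$ at each corner;
- $W_j'=0$ on the free side of every other boundary point of $S_j$ in $(0,T)$.

There is at least one equation for each entry of $\sigma$. If $w$ is regular, there is exactly one.

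If $w$ is not regular, there is a point $s_0$, not a corner, that lies in $S_1\cap S_2$ or in $Z_j\setminus S_j$ for some $j$. In each case we obtain more equations than unknowns.

- If $s_0\in S_1\cap S_2$, then $s_0\in(0,T)$ is a boundary point of both sets, since $w$ has finitely many zeros. It already carries two equations.
- If $s_0\in Z_j\setminus S_j$ is $0$, $T$, or an entry of $\sigma$, we add $W_j(s_0)=0$.
- Otherwise we mark $s_0$ as a new unknown. If it is a zero of $w$ outside $S_1\cup S_2$, we add $W_1(s_0)=W_2(s_0)=0$. If not, then $w(s_0)\ne0$ or $s_0$ is interior to $S_{3-j}$. In both situations $w_j$ has a local extremum at $s_0$, and we add $W_j(s_0)=W_j'(s_0)=0$.

This gives countably many systems $\Theta(\sigma,\beta)=0$, which are $C^1$ by Lemma 5.6. We consider each of them on the open set where $W'(\tau+)\ne0$ at all corners.

We claim that $\partial_\beta\Theta$ is onto. Each linearized equation is a nontrivial combination of values or one-sided derivatives of components of $W$ on free intervals. Distinct equations involve distinct quantities. We can prescribe all these quantities for a piecewise smooth function $\phi\in H^1$ with $\phi_j=0$ on $S_j$ and $\phi_j'=0$ at free endpoints of $I$. Then $\phi=W(\sigma,\beta)$ for $\beta:=-\phi''+A\phi\in L^2$, with $\phi''$ taken piecewise. The quantities depend linearly and continuously on $\beta\in L^2$, and $X$ is dense in $L^2$. This proves the claim.

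By transversality and Baire's theorem, there are arbitrarily small $\beta$ for which the overdetermined systems have no solution and the square systems have only solutions with nonsingular Jacobian. Every extremal that does not rest is then regular. By Lemma 5.7, its Jacobian is block triangular with $H$ as a diagonal block. Hence $H$ is nonsingular. ∎

## 7 The number of local minimizers

### 7.1 The main theorem

**Theorem 7.1.** *There is an open and dense set $\mathcal G\subset C(I)$, containing $\mathcal G_0$, such that the following holds for every $b\in\mathcal G$.*

1. *Problem (P) has finitely many local minimizers $w^{(1)},\dots,w^{(M)}$.*
2. *For every $\delta>0$ there is $\varepsilon>0$ such that, whenever*
$$h/\varepsilon\le t\le\varepsilon,$$
*the program P$(h,t)$ has exactly $M$ second-order points. All of them are strict local minimizers. They can be numbered so that the $j$-th has $H^1$-distance less than $\delta$ from $w^{(j)}$.*

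*Proof.* First fix $\bar b\in\mathcal G_0$. Let $\mathcal M$ be the set of its regular extremals with positive definite $H$. Call a sequence of programs *fine* if $t_k\to0$ and $h_k/t_k\to0$. As always, perturbations of vanishing size are allowed.

*Step 1: limits.* Along a fine sequence, second-order points have a subsequence converging to an extremal, by Theorem 4.3. By Lemma 5.3, it does not rest. So it is regular with nonsingular $H$, and it belongs to $\mathcal M$ by Proposition 5.5(2) and Lemma 5.7.

Conversely, every element of $\mathcal M$ is a limit of local minimizers along every fine sequence, by Proposition 5.8 and Lemma 2.1. Any KKT points converging to it eventually satisfy SSOSC, by Proposition 5.5(1) with $\pi_\tau=0$.

*Step 2: uniqueness.* Suppose that, along a fine sequence, KKT points $w_k\ne\hat w_k$ both converge to $\bar w\in\mathcal M$. In the smooth coordinates $(x^i,\phi_i)$, the feasible set is the convex set $\mathbb R^{N+1}\times(-\infty,0]^{N+1}$. Join the two points by a segment in these coordinates.

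The whole segment converges to $\bar w$ in $H^1$. To see this, note that $w_1^i+w_2^i=\phi_i+g(x^i)$. It suffices to check that, if piecewise affine functions $x_k$ converge to $\bar x$ in $H^1$, then the interpolants of $g(x_k)$ converge to $|\bar x|$ in $H^1$. Their derivatives are dominated by $|x_k'|$. They converge in measure to $\operatorname{sign}(\bar x)\bar x'$, because $\bar x'=0$ a.e. on $\{\bar x=0\}$. This proves the convergence.

Let $L_k$ be the maximum of $J_k$ on the segment, so that $L_k\to J(\bar w)$. Let $Y_k$ be the connected component of the feasible part of $\{J_k\le L_k\}$ that contains the segment. It is compact. By Proposition 5.8 and Lemma 2.1, it cannot reach the boundary of a small ball around $\bar w$, and it shrinks to $\bar w$ in $H^1$. By Step 1, all KKT points in $Y_k$ satisfy SSOSC for large $k$. In particular, there are finitely many.

In the new coordinates, a projected gradient step of sufficiently small length maps $Y_k$ continuously into itself. It decreases $J_k$ strictly except at KKT points. Each KKT point in $Y_k$ attracts a neighborhood, and every orbit converges to one of them. Their basins partition the connected set $Y_k$ into relatively open sets. So there is only one KKT point in $Y_k$, a contradiction.

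*Step 3: counting.* Suppose that $\mathcal M$ contains infinitely many distinct points $\bar w_k$. Approximating them by discrete local minimizers and using Step 1, we may assume that they converge to some $\bar w\in\mathcal M$. For each $k$, choose a program so fine that it has distinct local minimizers within distance $1/k$ of $\bar w_k$ and of $\bar w_{k+1}$. This contradicts Step 2. Hence $M:=|\mathcal M|$ is finite.

Choose disjoint closed supremum-norm balls $U_1,\dots,U_M$ around the elements of $\mathcal M$, in which they are the unique minimizers. Steps 1 and 2 and Lemma 2.1 show, by contradiction, that there is $\bar\varepsilon>0$ with the following property.

> $(*)$ If $h/\bar\varepsilon\le t\le\bar\varepsilon$ and the objective is perturbed with size at most $\bar\varepsilon$, then P$(h,t)$ has exactly $M$ second-order points. All satisfy SSOSC. The $j$-th one minimizes over $U_j$ and lies in the concentric ball of half the radius.

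*Step 4: nearby data.* Let $b$ be so close to $\bar b$ in $C(I)$ that the change of data is a perturbation of size less than $\bar\varepsilon/2$. Define $\mathcal G$ as the union of these open balls over all $\bar b\in\mathcal G_0$. It is open, and it is dense by Proposition 6.2.

For the data $b$, let $v$ be a weak accumulation point of the $j$-th point in $(*)$ as $t,h/t\to0$. Then $v$ is feasible and interior to $U_j$. Comparison with interpolants shows that $v$ minimizes (P) in the interior of $U_j$. As in Lemma 2.1, it also shows that the convergence is strong. Thus (P) has a local minimizer in each $U_j$.

Suppose that (P) has $M+1$ local minimizers $v^0,\dots,v^M$. Add to $J$ a small positive multiple of

$$\prod_{l=0}^M\arctan\|w-v^l\|^2.$$

Up to a constant, this is a perturbation of size less than $\bar\varepsilon/2$. It makes all $v^l$ strict local minimizers. By Lemma 2.1, sufficiently fine programs for the new objective have $M+1$ local minimizers. This contradicts $(*)$.

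So (P) has exactly one local minimizer in each $U_j$ and no other. The $j$-th point in $(*)$ converges to it. ∎

The proof also shows that the count is unchanged if $K$ is replaced by a self-adjoint operator close to it in $\mathcal L(L^2,C(I))$. This allows for a discretization of the state equation with that convergence property.

In practice, one fixes the mesh and drives $t$ to zero, which leads into the regime of Theorem 3.1. The next result shows that a continuous path started in the range of Theorem 7.1 remains near a local minimizer of (P).

**Corollary 7.2.** *Let $b\in\mathcal G$ and $\delta>0$. There is $\varepsilon>0$ with the following property. Let $h/\varepsilon\le t_0\le\varepsilon$, and let $t\mapsto w_t$, $0<t\le t_0$, be a continuous path of KKT points of P$(h,t)$ such that $w_{t_0}$ is a second-order point. Then the whole path lies within $H^1$-distance $\delta$ of one local minimizer of (P).*

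*Proof.* For fixed $h$, the pairs $(t,w)$ with $w$ a KKT point form a semialgebraic set. For each $t$, there are finitely many KKT values. By cell decomposition and semialgebraic choice [3], outside finitely many values of $t$ these values form finitely many disjoint smooth graphs. Each graph is realized by a smooth family of KKT points with constant active set.

Along such a family, (2.2) and Lemma 4.2 give

$$\Big|\frac{dJ}{dt}\Big|=\Big|\sum_i\lambda_i\frac{\partial_t\varphi(w^i)}{|\nabla\varphi(w^i)|}\Big|\le\frac C{\sqrt t}.$$

By continuity, $J(w_t)\le J(w_{t_0})+C\sqrt{t_0}$ for all $t\le t_0$. By Theorem 7.1, $w_{t_0}$ is close to some $w^{(j)}$, which is a strict local minimizer. Lemma 2.1 shows that, for small $\varepsilon$, the path cannot reach the boundary of a fixed small ball around $w^{(j)}$. ∎

### 7.2 Sharpness of the threshold

**Theorem 7.3.** *For every admissible operator $A$ and every sufficiently small $\theta>0$, there are $b\in\mathcal G$, mesh sizes $h_k\to0$, and local minimizers of P$(h_k,\theta h_k)$ that converge in $H^1$ to a point which is not a local minimizer of (P).*

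*Proof.* *Step 1: a saddle point.* Put $\tau:=T/2$, $e_-:=\frac15(3,-4)$, and $e_+:=\frac15(4,-3)$. Choose $w$ of class $C^2$ on both halves of $I$ such that

$$w(\tau)=0,\qquad w'(\tau\pm)=e_\pm,\qquad w'(0)=w'(T)=0,\qquad w''(\tau-)=w''(\tau+),$$

and $w_1w_2<0$ away from $\tau$. Let $b:=Aw-w''$, with $w''$ taken piecewise. Then $b$ is continuous, and $w$ is a regular extremal with $Z_1=Z_2=\{\tau\}$.

The coefficient $\omega_\tau=w''(\tau)\cdot(e_+-e_-)$ can be made arbitrarily negative without changing $\mathcal T$ or the other terms of $Q$. We may thus assume $H<0$. Apply the implicit function theorem to $\Theta_\tau=0$. For all $b$ in a small open set $\mathcal U\subset C(I)$, we obtain an extremal $w(b)$ of the same kind, with nearby $\tau$, $c$, $e_\pm$, and with $H<0$. It depends continuously on $b$. It is not a local minimizer, because $W(\tilde\tau,b)$ is feasible and has a smaller value for $\tilde\tau\ne\tau$ close to $\tau$.

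*Step 2: pinned KKT points.* Fix $b\in\mathcal U$, put $p:=Aw(b)-b$ and $c:=c(\tau)$, and let $t=\theta h$. Let $s_a$ be a node closest to $\tau$. Let $w^a$ be the point of the hyperbola with tangent $e_-$, and let $w^{a+1}$ be the point ahead of it on the hyperbola at distance $hc$. Define further points on the hyperbola by

$$m^i\cdot(d^i-d^{i-1}-hp^i)=0,$$

until the tangent first passes $e_+$, at a node $z$.

Each step is solvable because $h=o(\sqrt t)$. It changes $|d^i|$ by $O(h^2/t+h)$, and there are $O(\sqrt t/h)$ steps. Hence $|d^i|=c+o(1)$ throughout. On this arc, $\kappa_i\ge\gamma/\sqrt t$, and for $a\le i<z$ we have

$$n^i\cdot d^i=\tfrac12hc^2\kappa_i(1+o(1)),\qquad-n^{i+1}\cdot d^i=\tfrac12hc^2\kappa_{i+1}(1+o(1)).\tag{7.1}$$

Therefore (2.2) holds with $\lambda_i>0$ for $a<i<z$.

Set $\lambda_a=\lambda_z:=h$, and $\lambda_i:=0$ outside $\{a,\dots,z\}$. Continue $w^i$ in both directions by (2.2), with $p$ replaced by a function $p_h$. We obtain $p_h$ from $p$ by adding vector multiples of two fixed bump functions, one on each side of $\tau$, chosen so that $d^{-1}=d^N=0$. Since

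$$d^{a-1}\to ce_-=\int_0^\tau p,\qquad d^z\to ce_+=-\int_\tau^Tp,$$

these corrections tend to zero. The resulting functions $w_h$ converge to $w(b)$ in $H^1$, and $b_h:=Aw_h-p_h\to b$ uniformly.

We check that the nodes $i>z$ are strictly feasible. We have $\phi_{z-1}=\phi_z=0$. By (5.1), whose derivation did not use feasibility, $\phi_i$ is strictly concave for $i\ge z$ as long as $|x^i|\le t^{3/8}$. So it is negative there for $i>z$. Beyond this range, $|w^z|=O(\sqrt t)=o(s_i-s_z)$. Since the second component of $e_+$ is negative, $w_2^i<0$ on the rest of a fixed small window. Outside that window, uniform convergence applies. The nodes $i<a$ are treated in the same way. Thus $w_h$ is a KKT point for the data $b_h$.

By construction, $d^{a-1}=d^a+O(h)$ and $d^z=d^{z-1}+O(h)$. By (7.1), the pinning coefficient equals

$$\tfrac12hc^2(\kappa_a^2+\kappa_z^2)(1+o(1))\ge\gamma/\theta,$$

with $\gamma$ independent of $b\in\mathcal U$ and of $\theta$. Choose $\theta$ so small that $\gamma/\theta\ge|\omega_\tau|$ on $\mathcal U$. By Proposition 5.5(1), $w_h$ is a strict local minimizer for small $h$.

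*Step 3: fixed data.* Let $\mathcal U_k$ be the set of $b\in\mathcal U$ for which some program P$(h,\theta h)$ with $h<1/k$ has a local minimizer at $H^1$-distance less than $1/k$ from $w(b)$. Near a strict local minimizer, a local minimizer persists under small changes of $b$. Hence Step 2 shows that the interior of $\mathcal U_k$ is dense in $\mathcal U$. By Baire's theorem, $\mathcal G\cap\bigcap_k\mathcal U_k$ is nonempty. ∎

In particular, the lower bound $t\ge h/\varepsilon$ in Theorem 7.1 cannot be replaced by any bound of order $o(h)$.

## 8 Concluding remarks

For or-constrained control problems in $H^1$, the relaxation parameter decides which local minimizers the discretized program has. For $t=o(h^2)$, the mesh can create superpolynomially many. For $t\gg h^2$, limits of KKT points obey the Weierstrass–Erdmann condition, but saddle points of (P) can still attract discrete local minimizers. For generic data, these disappear once $t$ is small and exceeds a sufficiently large multiple of $h$. Solving the relaxed programs to second order in this range, before reducing $t$ further, therefore selects local minimizers of the control problem itself.

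The results are asymptotic. The number $M$ and the constant in the threshold depend on the data, and we do not claim that the parameters used in the experiments of [9] lie in the range of Theorem 7.1. Switching and complementarity constraints, as well as controls on domains of higher dimension, remain to be studied.
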